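# The Optimal High-Rate Error Exponent in Basis-Independent Entanglement-Assisted Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties who share entanglement wish to send classical messages through a finite-dimensional memoryless quantum channel that neither of them knows. We compare codes by their error exponent, regarded as a function of the channel. A sequence of codes is *basis independent* if this function is unchanged by unitary rotations of the input and the output. The analogous problem in state tomography has a best solution, Keyl's protocol. We show that at high rates the communication problem has one too.

For each rate we construct a single sequence of codes, supported on the singlet subspace of the inputs. We bound its error on every channel by a single-letter formula built from the sandwiched Rényi mutual information. For every channel, and every rate above its critical rate, no basis-independent sequence has a larger exponent. When an input basis is fixed, highest-weight spaces serve as type classes and give channel-independent codes for every full-rank input state. Above the critical rate, these are optimal among codes that use the same type classes and are independent of the output basis. An explicit family of channels shows that ignorance of the bases can lower the exponent at every rate between zero and capacity without changing the capacity.

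## 1 Introduction

### 1.1 Informal Overview

Alice wants to send one of $M\ge e^{nR}$ messages to Bob, at a rate $R>0$, through $n$ uses of a quantum channel $\mathcal N$ from $A=\mathbb C^a$ to $B=\mathbb C^b$. They may share as much entanglement as they like. If they know $\mathcal N$, they can communicate reliably at any rate below the entanglement-assisted capacity [BSST02]. Suppose instead that they must fix their code without knowing $\mathcal N$. Is there a best code to choose?

Let $P_n(\mathcal N)$ be the average error probability of the $n$-th code in a sequence. We compare sequences through the function

$$
e(\mathcal N)=\liminf_{n\to\infty}-\frac1n\log P_n(\mathcal N).
$$

A code designed for one channel may fail on another, so the question needs a symmetry requirement. The same is true of state tomography. There, Grootveld, Maloney, Pollack and Wu [GMPW26] proved that Keyl's protocol [Key06] has the largest rate function among consistent covariant protocols, for all states at once.

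A channel has two bases that may be unknown. For unitaries $U$ on $B$ and $V$ on $A$, put

$$
\mathcal N_{U,V}(\xi)=U\,\mathcal N(V\xi V^\dagger)\,U^\dagger .
$$

We call a sequence of codes *basis independent* if $e(\mathcal N_{U,V})=e(\mathcal N)$ for all $\mathcal N,U,V$. This is a condition on performance only. The encoder and decoder need not have any symmetry.

To state the answer, let $J$ be the Choi operator of $\mathcal N$, normalized by $\operatorname{Tr}_BJ=\mathbf 1$. For a state $\xi$ on $A$, the state $\xi^{1/2}J\xi^{1/2}$ results from sending half of a pure state through the channel, when the half that is kept has state $\xi$. Write $I(\xi,\mathcal N)$ for its mutual information. Its sandwiched Rényi mutual information is

$$
\widetilde I_\alpha(\xi,\mathcal N)=\inf_\sigma \widetilde D_\alpha\big(\xi^{1/2}J\xi^{1/2}\,\big\|\,\xi\otimes\sigma\big).
$$

With $\pi=\mathbf 1/a$ and $0\le s\le1$, define

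$$
E_0(s,\mathcal N)=\sup_{\xi>0}\Big\{s\,\widetilde I_{1/(1+s)}(\xi,\mathcal N)-(1+s)\,D(\pi\|\xi)\Big\}. \tag{1}
$$

The associated exponent and *critical rate* are

$$
E(R,\mathcal N)=\sup_{0\le s\le1}\{E_0(s,\mathcal N)-sR\},\qquad
R_{\rm cr}(\mathcal N)=\inf_{0\le s<1}\frac{E_0(1,\mathcal N)-E_0(s,\mathcal N)}{1-s}. \tag{2}
$$

The function $E_0$ is concave in $s$, so $R_{\rm cr}$ is its slope at $s=1$, as in classical coding theory. All these quantities involve only one copy of the channel.

> **Theorem 1.1.** For every $R>0$ there is a basis-independent sequence of codes of rate $R$, the *singlet code*, such that for every channel $\mathcal N$ and every $n$,
> $$P_n(\mathcal N)\le (n+1)^c\,e^{-nE(R,\mathcal N)} .$$
> The sequence depends only on $a,b,R$, and the constant $c$ only on $a,b$.

Our main result is the matching converse.

> **Theorem 1.2.** Let $\mathcal N$ be any channel and let $R>R_{\rm cr}(\mathcal N)$. Every sequence of entanglement-assisted codes of rate $R$ satisfies
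> $$\inf_{U,V}\,e(\mathcal N_{U,V})\le E(R,\mathcal N).$$
> In particular, the largest value of $e(\mathcal N)$ among basis-independent sequences is $E(R,\mathcal N)$.

Thus one code is optimal simultaneously for all channels whose critical rate is below $R$. The codes in Theorem 1.2 may even be designed with full knowledge of $\mathcal N$. At these rates, knowing a channel up to its two bases is worth no more than knowing nothing about it.

The exponent is positive exactly for $R<I(\pi,\mathcal N)$. The interval between $R_{\rm cr}(\mathcal N)$ and $I(\pi,\mathcal N)$ is nonempty whenever $J$ has full rank and $I(\pi,\mathcal N)>0$ (Proposition A.1). A restriction to high rates is to be expected, since the optimal exponent below the critical rate is not known in general even for classical channels.

To reach rates above $I(\pi,\mathcal N)$, Alice must commit to an input basis. Fix one, together with an input state $\operatorname{diag}(x)$, where $x_1\ge\dots\ge x_a$. Classically she would draw her codewords from a type class. Here we use the space $\mathcal T_\nu\subset A^{\otimes n}$ of highest-weight vectors of weight $\nu\approx nx$, the space on which Keyl's measurement is built. Put

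$$
\ell_x(\tau)=-\sum_{k=1}^a(x_k-x_{k+1})\log\Delta_k(\tau^{-1}),\qquad x_{a+1}=0,
$$

where $\Delta_k$ is the $k$-th leading principal minor. This is the principal-minor term of Keyl's rate function, evaluated at $\tau^{-1}$. For a matrix $\tau>0$ on $A$ and a state $\sigma>0$ on $B$, define

$$
F_x(s,\tau,\sigma)=(1+s)H(x)+\ell_x(\tau)-(1+s)\log\operatorname{Tr}\Big[\big(J^{1/2}(\tau\otimes\sigma^s)J^{1/2}\big)^{\frac1{1+s}}\Big], \tag{3}
$$

$$
E_0(s,x,\mathcal N)=\sup_\tau\inf_\sigma F_x(s,\tau,\sigma).
$$

Define $E(R,x,\mathcal N)$ and $R_{\rm cr}(x,\mathcal N)$ from this function as in (2). For uniform $x$ we recover (1).

> **Theorem 1.3.** Let $x_1\ge\dots\ge x_a>0$ be a probability vector, and let $\nu^{(n)}\vdash_a n$ satisfy $\nu^{(n)}/n\to x$.
>
> 1. For every $R>0$ there is a channel-independent sequence of codes of rate $R$, with inputs in $\mathcal T_{\nu^{(n)}}$, such that $e(\mathcal N)\ge E(R,x,\mathcal N)$ for every $\mathcal N$.
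> 2. If $R>R_{\rm cr}(x,\mathcal N)$, every sequence of codes of rate $R$ with inputs in $\mathcal T_{\nu^{(n)}}$ satisfies $\inf_U e(\mathcal N_{U,\mathbf 1})\le E(R,x,\mathcal N)$.

This exponent is positive for $R<I(\operatorname{diag}(x),\mathcal N)$. A suitable choice of basis and of $x$ therefore reaches any rate below the entanglement-assisted capacity. Note that the converse in Theorem 1.3 restricts the inputs, whereas Theorem 1.2 does not.

It is not obvious why one input space should be best for all channels. The reason is a fact about pairs of matrices. A converse bound needs an auxiliary channel that carries less information than $R$ and is also a cheap fluctuation of the true channel. We bound the information and the cost by linear functions of the input state. Any two Hermitian matrices have a common orthonormal basis in which both have constant diagonal. An input that is diagonal in this basis obeys the same two bounds as the maximally mixed state, whatever its spectrum. A basis-independent code must cope with this basis, so a non-uniform spectrum gains nothing.

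### 1.2 Outline of Proof

**Sketch of proof of Theorem 1.1.** Weak Schur sampling on $A^{\otimes n}$, $B^{\otimes n}$ and $(A\otimes B)^{\otimes n}$ gives three jointly measurable Young diagrams $\nu,\lambda,\kappa$. They define an empirical mutual information

$$
\widehat I=H(\nu/n)+H(\lambda/n)-H(\kappa/n). \tag{4}
$$

The protocol is as follows.

> 1. Alice and Bob share $M$ maximally entangled states on $\mathcal T_\nu\otimes\mathcal T_\nu$.
> 2. To send $m$, Alice transmits her half of the $m$-th state.
> 3. Bob pairs the output with each of his $M$ halves, gives each pair the score $e^{n\widehat I}$, and measures a noncommutative normalization of these scores.

The singlet code has $\nu=(n/a,\dots,n/a)$. Its error is controlled by the expectation of $e^{-sn\widehat I}$. Triangular matrices act on highest-weight vectors by scalars, so we can rescale $J$ by $\tau$ inside this expectation at a known cost. This leads to (3).

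**Sketch of proof of Theorem 1.2.** There are three steps.

**Step I: Reduction to one Young diagram.** We represent a code by two positive operators and average them over permutations and unitaries. One diagram then carries an inverse-polynomial fraction of the input. The code contains the corresponding type class in every basis.

**Step II: A tilted state.** The function $F_x$ is convex in $\sigma$ and geodesically concave in $(s,\tau)$. An approximate saddle point expresses $J$ as a rescaled power of the Choi operator of an auxiliary channel.

**Step III: Change of channel.** The averaged error operator commutes with the rescaling. This lets us transfer the failure of the code on the auxiliary channel to the true channel at an explicit cost. In the constant-diagonal basis the cost does not depend on the diagram from Step I.

### 1.3 Related work and discussion

For classical channels, the maximum mutual information decoder attains the constant-composition random coding exponent without knowing the channel [CK11]. Hayashi [Hay09] constructed a universal code for classical-quantum channels from Schur–Weyl duality.

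The closest earlier result is due to Watanabe, Hayashi, Matsuura and Cheng [WHMC26]. For classical-quantum channels they showed that universality can cost reliability, and that the sandwiched Augustin information gives the optimal universal exponent at high rates. They also use a quotient decoder. Our formula (3) reduces to this information when the input is classical (Proposition A.1), although their codes need no entanglement. Quantum inputs raise two further problems. One must find a replacement for type classes, and the converse must cover inputs entangled across all $n$ uses.

For a known quantum channel, Cheng and Liu [CL25] obtained an entanglement-assisted exponent in terms of a regularized Petz Rényi information. Cheng and Berta [CB26] found superadditivity in this setting. Theorem 1.2 shows that the basis-independent problem needs no regularization at high rates. Capacities of compound channels with entanglement assistance were determined in [BGW17, BJK17], and recent universal constructions include [WMT26, RGL+26]. To our knowledge, an optimal universal error exponent for general quantum channels had not been determined.

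Several ingredients are borrowed:

- The encoder is position-based coding [AJW19], and the normalization in the decoder is that of Beigi and Tomamichel [BT23]. Singlet states are a standard protection against unknown collective rotations [ZR97, BRS03].
- The converse starts from the operator description of codes in [MW14, LM15] and follows Haroutunian's auxiliary-channel method [Har68]. Step I is modelled on the selection of one Schur block in [GMPW26].
- Hayashi and Fang [HF26] showed that a unitary symmetry replaces Petz divergences by reverse sandwiched ones in hypothesis testing.
- Formula (1) is a quantum form of Poltyrev's expression for the constant-composition exponent [Pol82]. The optimization over $\tau$ is a form of operator scaling [Gur04], and related optimizations govern highest-weight large deviations [Key06, BCV21].

Teleportation and dense coding convert codes for $d^2$ messages into codes for a $d$-dimensional quantum system, and back. They do not depend on the channel, and they identify success probability with entanglement fidelity [LM15]. Our theorems therefore also apply to entanglement-assisted quantum communication at rate $R/2$.

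**Open problems.** First, we do not determine the optimal exponent below the critical rate. Second, if only the output basis is unknown, inputs outside a single type class might beat Theorem 1.3. Third, our code uses exponentially many shared states, and we make no claim about its computational cost.

Section 2 collects representation theory, and Section 3 puts codes into a normal form. Section 4 constructs the tilted state. Achievability is proved in Section 5 and optimality in Section 6. Appendix A gives properties of the exponent and an example, and Appendix B proves a uniformity lemma.

### Notation

Logarithms are natural. $H$ is the Shannon or von Neumann entropy, $D$ is the relative entropy, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Identity tensor factors are often omitted, and $\operatorname{Tr}_A$ also denotes the trace over $A^{\otimes n}$.

The Choi operator is $J=\sum_{ij}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$. That of $\mathcal N_{U,V}$ is $(V^T\otimes U)J(V^T\otimes U)^\dagger$.

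Throughout, $\alpha=1/(1+s)$ and $\sigma^0=\mathbf 1$. The sandwiched divergence [MDS+13, WWY14] is given for $s>0$ by
$$s\widetilde D_\alpha(\omega\|\sigma)=-(1+s)\log\operatorname{Tr}\big[(\sigma^{s/2}\omega\sigma^{s/2})^\alpha\big].$$

The symbol $\mathrm{poly}(n)$ denotes a factor bounded by $(n+1)^c$, where $c$ depends only on the dimensions.

## 2 Preliminaries

### 2.1 Schur–Weyl duality

We use the decomposition
$$(\mathbb C^d)^{\otimes n}=\bigoplus_{\lambda\vdash_d n}\mathcal P_\lambda\otimes\mathcal Q_\lambda$$
into irreducible representations of $S_n\times\mathrm U(d)$. Write $\bar\lambda=\lambda/n$. The projection $\Pi_\lambda$ onto a summand is permutation invariant and is a linear combination of permutations. The permutation-invariant operators are exactly the linear span of the operators $U^{\otimes n}$.

The following facts are standard; see [CM06] and [GMPW26, Section 2].

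**Lemma 2.1.** *The number of diagrams and the dimensions $\dim\mathcal Q_\lambda$ are at most $\mathrm{poly}(n)$, and*
$$e^{nH(\bar\lambda)}/\mathrm{poly}(n)\le\dim\mathcal P_\lambda\le e^{nH(\bar\lambda)}.$$
*If $X\ge0$ has eigenvalues $r_1\ge\dots\ge r_d$, then $\Pi_\lambda X^{\otimes n}\le\big(\prod_i r_i^{\lambda_i}\big)\Pi_\lambda$.*

For $t>0$, the Gibbs variational principle reads

$$
t\log\sum_i r_i^{1/t}=\max_q\Big\{tH(q)+\sum_iq_i\log r_i\Big\}. \tag{5}
$$

The maximum is over probability vectors, which may be taken decreasing if $r$ is. Lemma 2.1 and (5) give

$$
\operatorname{Tr}[\Pi_\lambda X^{\otimes n}]\le\mathrm{poly}(n)\,e^{-snH(\bar\lambda)}\,(\operatorname{Tr}X^\alpha)^{(1+s)n}. \tag{6}
$$

For a state $\eta$ with decreasing spectrum $r$, they also give

$$
\Pi_\lambda\eta^{\otimes n}\le e^{-nH(\bar\lambda)}\Pi_\lambda,\qquad
\operatorname{Tr}[\Pi_\lambda\eta^{\otimes n}]\le\mathrm{poly}(n)\,e^{-nD(\bar\lambda\|r)}. \tag{7}
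$$

### 2.2 Highest-weight vectors and type classes

Let $v_\lambda\in\mathcal Q_\lambda$ be the highest-weight vector. The *type class* is $\mathcal T_\lambda=\mathcal P_\lambda\otimes v_\lambda$. Its projection $\Gamma_\lambda$ is permutation invariant. It is also a real matrix, because the highest-weight conditions are real linear equations. Set

$$
\Gamma_{\lambda,U}=U^{\otimes n}\Gamma_\lambda U^{\dagger\otimes n},\qquad
\gamma_{\lambda,U}=\frac{\Gamma_{\lambda,U}}{\dim\mathcal P_\lambda},\qquad \gamma_\lambda=\gamma_{\lambda,\mathbf 1}.
$$

Upper triangular matrices act on $v_\lambda$ by scalars. Taking adjoints, for lower triangular $g$ we have

$$
\Gamma_\lambda\,g^{\otimes n}=\Big(\prod_kg_{kk}^{\lambda_k}\Big)\Gamma_\lambda . \tag{8}
$$

In particular, if $\rho=U\operatorname{diag}(\bar\lambda)U^\dagger$ and $t\ge0$, then

$$
\Gamma_{\lambda,U}(\rho^t)^{\otimes n}=e^{-tnH(\bar\lambda)}\Gamma_{\lambda,U},\qquad
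\gamma_{\lambda,U}\le\mathrm{poly}(n)\,\rho^{\otimes n}. \tag{9}
$$

Schur's lemma gives the resolution that defines Keyl's measurement:

$$
\Pi_\lambda=\dim\mathcal Q_\lambda\int\Gamma_{\lambda,U}\,dU. \tag{10}
$$

For $\lambda=(n/d,\dots,n/d)$, the type class is the singlet subspace. On it, $U^{\otimes n}$ acts by the phase $(\det U)^{n/d}$.

## 3 General framework for entanglement-assisted codes

A code with $M$ messages consists of a shared finite-dimensional state on $A_0B_0$, encoding channels from $A_0$ to $A^{\otimes n}$, and a POVM $\{\Lambda_m\}$ on $B_0\otimes B^{\otimes n}$. Let $\xi_m$ be the state of $B_0\otimes A^{\otimes n}$ after message $m$ is encoded. All the $\xi_m$ have the same marginal on $B_0$. The code has *inputs in $\mathcal T_\nu$* if their marginals on $A^{\otimes n}$ are supported in $\mathcal T_\nu$.

**Lemma 3.1** (cf. [MW14, LM15]). *Let $\bar\xi$ be the average input state of a code. There are operators $S,T\ge0$ on $A^{\otimes n}\otimes B^{\otimes n}$ such that, for every channel,*
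$$S+T=\bar\xi^{\,T}\otimes\mathbf 1,\qquad \operatorname{Tr}_AT=\mathbf 1/M,\qquad P_n(\mathcal N)=\operatorname{Tr}[SJ^{\otimes n}].$$

*Proof.* The map $\Phi_m(Y)=(\operatorname{Tr}_{B_0}[\xi_m(Y\otimes\mathbf 1)])^T$ has Choi operator $\xi_m^T$, so it is completely positive. Put
$$T=\frac1M\sum_m(\Phi_m\otimes\mathrm{id})(\Lambda_m),\qquad S=\frac1M\sum_m(\Phi_m\otimes\mathrm{id})(\mathbf 1-\Lambda_m).$$
The first identity is immediate. The second holds because $\operatorname{Tr}\circ\,\Phi_m$ does not depend on $m$ and $\sum_m\Lambda_m=\mathbf 1$. The third follows by linearity from $\operatorname{Tr}[J(Y^T\otimes Y')]=\operatorname{Tr}[Y'\mathcal N(Y)]$. ∎

**Proposition 3.2** (Normal form). *Fix a code with $M$ messages and a channel $\mathcal N$.*

*(a) If the code has inputs in $\mathcal T_\nu$, there are $S,T\ge0$, commuting with all $\mathbf 1\otimes U^{\otimes n}$, such that*
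$$S+T=\gamma_\nu\otimes\mathbf 1,\qquad\operatorname{Tr}_AT=\mathbf 1/M,\qquad\operatorname{Tr}[SJ^{\otimes n}]\le\max_UP_n(\mathcal N_{U,\mathbf 1}).$$

*(b) For any code, there are a diagram $\nu$ and an operator $S\ge0$, commuting with all $V^{\otimes n}\otimes U^{\otimes n}$, such that*
$$\operatorname{Tr}[SJ^{\otimes n}]\le\mathrm{poly}(n)\max_{U,V}P_n(\mathcal N_{U,V}).$$
*Moreover, for every $V$ there are $S',T'\ge0$ with*
$$S\ge S',\qquad S'+T'=\gamma_{\nu,V}\otimes\mathbf 1,\qquad\operatorname{Tr}_AT'\le\frac{\mathrm{poly}(n)}M\,\mathbf 1. \tag{11}$$

*Proof.* (a) Average the operators of Lemma 3.1 over joint permutations of the $n$ sites and over $\mathbf 1\otimes U^{\otimes n}$. Permutations fix $J^{\otimes n}$, so $\operatorname{Tr}[SJ^{\otimes n}]$ becomes an average of error probabilities over $U$. Since $\Gamma_\nu$ is real, $\bar\xi^{\,T}$ is supported in $\mathcal T_\nu$. This space is irreducible under permutations, so $\bar\xi^{\,T}$ averages to $\gamma_\nu$.

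(b) Average over $V^{\otimes n}\otimes\mathbf 1$ as well, and call the results $\bar S,\bar T$. Then
$$\bar S+\bar T=\sum_\nu p_\nu\frac{\Pi_\nu}{\operatorname{Tr}\Pi_\nu}\otimes\mathbf 1$$
for a probability vector $p$. Choose $\nu$ maximizing $p_\nu$, and put $w=p_\nu/\dim\mathcal Q_\nu\ge1/\mathrm{poly}(n)$. The projection $\Gamma_{\nu,V}$ lies in the span of tensor powers of unitaries on $A$, so it commutes with $\bar S$ and $\bar T$. Now take
$$S=\bar S/w,\qquad S'=\Gamma_{\nu,V}\bar S/w,\qquad T'=\Gamma_{\nu,V}\bar T/w.\qquad∎$$

Proposition 3.2 involves the worst basis at each $n$, while our theorems fix the basis before $n$ grows. Appendix B shows that the order does not matter.

**Lemma 3.3.** *For every sequence of codes,*
$$\inf_{U,V}e(\mathcal N_{U,V})=\liminf_{n\to\infty}-\frac1n\log\max_{U,V}P_n(\mathcal N_{U,V}).$$
*The same holds with $V$ fixed to $\mathbf 1$.*

## 4 The exponent and its tilted states

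In this section we fix $\mathcal N$ and $x$ and write $F$, $E_0(s)$, $E(R)$ and $R_{\rm cr}$.

The Cholesky decomposition of $\tau^{-1}$ gives $\tau=g^\dagger g$ with $g$ lower triangular. For any such $g$, we have $\Delta_k(\tau^{-1})=\prod_{i\le k}|g_{ii}|^{-2}$. Hence $\ell_x(\tau)=\sum_kx_k\log|g_{kk}|^2$, and

$$
F=(1+s)H(x)+\sum_kx_k\log|g_{kk}|^2-(1+s)\log\operatorname{Tr}X^\alpha,\qquad
X=(g\otimes\sigma^{s/2})J(g\otimes\sigma^{s/2})^\dagger. \tag{12}
$$

Multiplying $\tau$ by a positive number does not change $F$. We may therefore write $\tau=\xi^{1+s}$ with $\xi$ a state, and then

$$
\inf_\sigma F=(1+s)H(x)+\ell_x(\xi^{1+s})+s\widetilde I_\alpha(\xi,\mathcal N). \tag{13}
$$

For uniform $x$ we have $\ell_x(\tau)=\frac1a\log\det\tau$, so (13) gives (1).

Any two positive definite matrices are joined by a curve $\tau_t=he^{tN}h^\dagger$, with $h$ invertible and $N$ Hermitian. By a *geodesic* we mean a curve $(s_t,\tau_t)$ in which $s_t$ is affine and $\tau_t$ has this form.

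**Lemma 4.1.** *Let $s\in[0,1]$.*

*(a) $F$ is convex in $\sigma$.*

*(b) For fixed $\sigma$, $F$ is concave along geodesics. Consequently $E_0$ is concave.*

*(c) $-\infty<E_0(s)\le2\log a+\log b$. If $x_a>0$, then for fixed $\sigma$ the superlevel sets of $F$ in $[0,1]\times\{\tau>0:\operatorname{Tr}\tau=1\}$ are compact.*

*Proof.* (a) The map $\sigma\mapsto\sigma^s$ is operator concave, and $Z\mapsto\log\operatorname{Tr}Z^\alpha$ is increasing and concave.

(b) Write $J=KK^\dagger$ with $K$ injective. Along a geodesic, both $\tau_t^{-1}$ and $Z_t=K^\dagger(\tau_t\otimes\sigma^{s_t})K$ are positive definite and have the form $Ce^{tN'}C^\dagger$ with $N'$ Hermitian. The same is true of their exterior powers.

For $v\ne0$, the function $\log\langle v,Ce^{tN'}C^\dagger v\rangle$ is the logarithm of a positive combination of exponentials, so it is convex. Apply this in the $k$-th exterior power. Taking $v=e_1\wedge\dots\wedge e_k$ shows that $\log\Delta_k(\tau_t^{-1})$ is convex, so $\ell_x(\tau_t)$ is concave. Maximizing over unit vectors shows that $\sum_{i\le k}\log r_i(t)$ is convex, where $r(t)$ is the decreasing spectrum of $Z_t$.

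It follows that $\sum_iq_i\log r_i(t)$ is convex for every decreasing probability vector $q$. By (5), $(1+s_t)\log\operatorname{Tr}Z_t^{1/(1+s_t)}$ is a maximum of convex functions. This proves that $F$ is concave along geodesics. The infimum over $\sigma$ preserves this property, and the supremum over $\tau$ then gives a concave function of $s$.

(c) Taking $\tau=\mathbf 1$ and using $\sigma^s\le\mathbf 1$ gives a finite lower bound. Now let $\operatorname{Tr}\tau=\|g\|_2^2=1$. Then $(\operatorname{Tr}X^\alpha)^{1+s}\ge\operatorname{Tr}X\ge\sigma_{\min}$, the least eigenvalue of $\sigma$. Hence
$$F\le2\log a-\log\sigma_{\min}+\sum_kx_k\log|g_{kk}|^2,$$
and every term in the sum is nonpositive. The choice $\sigma=\mathbf 1/b$ gives the upper bound. If $x_a>0$, every $|g_{kk}|$ is bounded away from zero on a superlevel set, which gives compactness. ∎

**Lemma 4.2.** *Let $s$ range over a closed subinterval of $[0,1]$, possibly a point. For every real $R$,*
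$$\inf_{\sigma>0}\sup_{s,\tau}\,(F-sR)=\sup_{s,\tau}\inf_{\sigma>0}\,(F-sR).$$

*Proof.* We use Fan's minimax theorem [Fan53] in the following form. Let $f(\sigma,y)$ be continuous and convex in $\sigma$ on a compact convex set. Suppose that for all $y_0,y_1$ and $t\in[0,1]$, some $y$ satisfies $f(\cdot,y)\ge(1-t)f(\cdot,y_0)+tf(\cdot,y_1)$. Then $\min_\sigma\sup_yf=\sup_y\min_\sigma f$.

By Lemma 4.1 this applies with $y=(s,\tau)$, on the set of states $\sigma\ge\delta\mathbf 1/b$. For any state $\sigma>0$, the state $\sigma_\delta=(1-\delta)\sigma+\delta\mathbf 1/b$ lies in this set. Operator monotonicity of $\sigma\mapsto\sigma^s$ gives
$$F(s,\tau,\sigma_\delta)\le F(s,\tau,\sigma)-\log(1-\delta).$$
The restriction therefore changes each side by at most $-\log(1-\delta)$. Let $\delta\to0$. ∎

The next proposition is the only place where the critical rate enters the converse.

**Proposition 4.3** (Tilted state). *Let $x_a>0$, $\rho=\operatorname{diag}(x)$, $R>R_{\rm cr}$ and $\varepsilon>0$. There are $s\in[0,1)$, a state $\sigma>0$, an invertible lower triangular $g$, and a state $\omega$ on $A\otimes B$ such that*
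$$\omega_A=\rho,\qquad\omega^{1+s}=(g\otimes\sigma^{s/2})J(g\otimes\sigma^{s/2})^\dagger. \tag{14}$$
*Moreover, the numbers*
$$I_*=D(\omega\|\rho\otimes\sigma),\qquad F_*=(1+s)H(x)+\sum_kx_k\log|g_{kk}|^2$$
*satisfy $I_*<R$ and $F_*-sI_*\le E(R)+\varepsilon$.*

*Proof.* Choose $R_{\rm cr}<R_0<R_1<R$ with $R-R_0<\varepsilon/2$. The function $\inf_\sigma F-sR_0$ is upper semicontinuous in $(s,\tau)$. By Lemma 4.1(c) it attains its supremum $E(R_0)$, at a point with $s=s_0$, say. Since $R_0>R_{\rm cr}$, we have $s_0<1$.

Fix $0<\delta<(1-s_0)(R_1-R_0)$. By Lemma 4.2 there is a state $\sigma>0$ such that
$$F(s,\tau,\sigma)-sR_0\le E(R_0)+\delta\qquad\text{for all }s\in[0,1],\ \tau>0. \tag{15}$$
For this $\sigma$, let $(s,\tau)$ maximize $F-sR_1$. The maximum is at least
$$E_0(s_0)-s_0R_1=E(R_0)-s_0(R_1-R_0).$$
By (15), any point with $s=1$ has value at most $E(R_0)+\delta-(R_1-R_0)$, which is smaller. Thus $s<1$. Since $E$ is 1-Lipschitz, (15) also shows that the maximum is at most $E(R)+\varepsilon$.

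Write $\tau=g^\dagger g$, and rescale $g$ so that $\operatorname{Tr}X^\alpha=1$ in (12). Put $\omega=X^\alpha$. Then $F=F_*$, and the second equation in (14) holds.

It remains to use stationarity. Let $W=(g\otimes\sigma^{s/2})K$, with $K$ as above, so that $X=WW^\dagger$. The matrix $W^\dagger W$ is positive definite, so $F$ is smooth, and $W(W^\dagger W)^{\alpha-1}W^\dagger=\omega$. Replace $g$ by $(\mathbf 1+th)g$ with $h$ lower triangular. The derivative of $F$ at $t=0$ is
$$2\operatorname{Re}\operatorname{Tr}[h(\rho-\omega_A)].$$
It vanishes for all such $h$. Since $\rho-\omega_A$ is Hermitian, $\omega_A=\rho$. Differentiating in $s$ gives
$$\partial_sF=H(x)-H(\omega)-\operatorname{Tr}[\omega_B\log\sigma]=I_*.$$
Because $s<1$, we have $I_*\le R_1$, with equality unless $s=0$. In both cases $F_*-sI_*=F_*-sR_1\le E(R)+\varepsilon$. ∎

## 5 A channel-independent code achieving the exponent

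Fix $\nu\vdash_an$ and $M$. For $\lambda\vdash_bn$ and $\kappa\vdash_{ab}n$, put
$$P_{\lambda\kappa}=(\Gamma_\nu\otimes\Pi_\lambda)\,\Pi_\kappa .$$
The first factor commutes with joint permutations, and hence with $\Pi_\kappa$. The $P_{\lambda\kappa}$ are therefore orthogonal projections summing to $\Gamma_\nu\otimes\mathbf 1$. With $\widehat I$ as in (4), define
$$G=\sum_{\lambda,\kappa}e^{n\widehat I}P_{\lambda\kappa},$$
which is positive definite on $\mathcal T_\nu\otimes B^{\otimes n}$.

Alice encodes as in Section 1.2, using the shared states $(\dim\mathcal P_\nu)^{-1/2}\sum_i\Gamma_\nu|i\rangle\otimes|i\rangle$. Bob then holds $\mathcal T_\nu^{\otimes M}\otimes B^{\otimes n}$. Let $G_m$ denote $G$ acting on his $m$-th half and the channel output, and let $\Sigma=\sum_mG_m$. He measures

$$
\Lambda_m=\int_0^\infty(\Sigma+t)^{-1}G_m(\Sigma+t)^{-1}\,dt .
$$

These operators are positive and sum to the identity.

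**Lemma 5.1** (Decoder bound). *Let $G'=\Sigma-G_m$. If $G_mv=zv$ with $z>0$, then*
$$\langle v,(\mathbf 1-\Lambda_m)v\rangle\le\langle v,G'v\rangle/z.$$

*Proof.* From $(\Sigma+t)v=(z+t)v+G'v$ we obtain
$$G'^{1/2}(\Sigma+t)^{-1}v=\frac1{z+t}\Big(\mathbf 1-G'^{1/2}(\Sigma+t)^{-1}G'^{1/2}\Big)G'^{1/2}v .$$
The bracket lies between $0$ and $\mathbf 1$, because $G'\le\Sigma+t$. Take squared norms and integrate over $t$. ∎

When $m$ is sent, Bob's $m$-th half and the output are in the state $\Omega=\Gamma_\nu J^{\otimes n}\Gamma_\nu/\dim\mathcal P_\nu$. Write $p(\lambda,\kappa)=\operatorname{Tr}[P_{\lambda\kappa}\Omega]$.

**Lemma 5.2** (Probability of a pair of diagrams). *For all $\lambda,\kappa$ and $s\in[0,1]$,*
$$p(\lambda,\kappa)\,e^{-sn\widehat I}\le\mathrm{poly}(n)\,e^{-nE_0(s,\bar\nu,\mathcal N)}.$$

*Proof.* By (10) and Lemma 2.1, there is a unitary $U$ for which the projection $P=\Pi_\kappa(\Gamma_\nu\otimes\Gamma_{\lambda,U})$ satisfies
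$$p(\lambda,\kappa)\le\mathrm{poly}(n)\,e^{-nH(\bar\nu)}\operatorname{Tr}[PJ^{\otimes n}].$$
Let $\sigma=U\operatorname{diag}(\bar\lambda)U^\dagger$, which is Keyl's estimate of the output state. Take any $\tau>0$, and let $X$ be as in (12). By (8) and (9),
$$e^{n\ell_{\bar\nu}(\tau)-snH(\bar\lambda)}\operatorname{Tr}[PJ^{\otimes n}]=\operatorname{Tr}[PX^{\otimes n}]\le\operatorname{Tr}[\Pi_\kappa X^{\otimes n}].$$
Apply (6) and collect the entropies:
$$p(\lambda,\kappa)\,e^{-sn\widehat I}\le\mathrm{poly}(n)\,e^{-n[(1+s)H(\bar\nu)+\ell_{\bar\nu}(\tau)]}\,(\operatorname{Tr}X^\alpha)^{(1+s)n}.$$
The state $\sigma$ may be singular, but $\operatorname{Tr}X^\alpha$ is continuous in $\sigma$. The right side is therefore at most $\mathrm{poly}(n)\exp[-n\inf_{\sigma'>0}F_{\bar\nu}(s,\tau,\sigma')]$. Optimize over $\tau$. ∎

**Theorem 5.3.** *For every channel and every $s\in[0,1]$, the code satisfies*
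$$P_n(\mathcal N)\le\mathrm{poly}(n)\,M^s\,e^{-nE_0(s,\bar\nu,\mathcal N)}.$$

*Proof.* The operator $\operatorname{Tr}_A[\gamma_\nu G]$ commutes with permutations and with every $U^{\otimes n}$. It thus equals $\sum_\lambda c_\lambda\Pi_\lambda$, where
$$c_\lambda=\sum_\kappa\frac{e^{n\widehat I}\operatorname{Tr}P_{\lambda\kappa}}{\dim\mathcal P_\nu\,\operatorname{Tr}\Pi_\lambda}\le\mathrm{poly}(n). \tag{16}$$
Here we used $\operatorname{Tr}P_{\lambda\kappa}\le\operatorname{Tr}\Pi_\kappa$ and Lemma 2.1.

When $m$ is sent, Bob's state is $\Omega\otimes\gamma_\nu^{\otimes(M-1)}$. By the pinching inequality, it is at most $\mathrm{poly}(n)\sum_{\lambda,\kappa}\Omega_{\lambda\kappa}$, where
$$\Omega_{\lambda\kappa}=P_{\lambda\kappa}\Omega P_{\lambda\kappa}\otimes\gamma_\nu^{\otimes(M-1)}.$$
This operator has trace $p(\lambda,\kappa)$ and is supported in the eigenspace of $G_m$ with eigenvalue $e^{n\widehat I}$. By (16), $\operatorname{Tr}[\Omega_{\lambda\kappa}G']\le\mathrm{poly}(n)\,M\,p(\lambda,\kappa)$. Lemma 5.1 and the bound $\mathbf 1-\Lambda_m\le\mathbf 1$ now give
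$$P_n(\mathcal N)\le\mathrm{poly}(n)\sum_{\lambda,\kappa}p(\lambda,\kappa)\min\{1,Me^{-n\widehat I}\}.$$
Use $\min\{1,y\}\le y^s$ and Lemma 5.2. ∎

*Proof of Theorem 1.1.* Take $M=\lceil e^{nR}\rceil$. Use $n'=a\lfloor n/a\rfloor$ of the channel uses, with $\nu=(n'/a,\dots,n'/a)$. Since $E_0\le2\log a+\log b$, replacing $n'$ by $n$ in Theorem 5.3 costs a constant factor. For $n<a$ the claimed bound is trivial once $c$ is large enough.

Input rotations act on $\mathcal T_\nu$ by a phase, and the decoder commutes with output rotations. Hence $P_n(\mathcal N_{U,V})=P_n(\mathcal N)$. ∎

*Proof of Theorem 1.3(1).* Apply Theorem 5.3 to $\nu^{(n)}$. For fixed $(s,\tau)$, the quantity $\inf_\sigma F_x$ is continuous in $x$, because the terms containing $x$ do not contain $\sigma$. Hence $e(\mathcal N)\ge\inf_\sigma F_x(s,\tau,\sigma)-sR$ for all $(s,\tau)$. ∎

## 6 Optimality of the singlet code

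Both converse statements rest on the following lemma. In it, $LL^\dagger$ is the Choi operator of the auxiliary channel.

**Lemma 6.1** (Change of channel). *Let $L$ be an operator on $A\otimes B$ with $\operatorname{Tr}_B[LL^\dagger]=\mathbf 1$. Let $\theta,\beta,Z$ be positive definite operators on $A$, $B$ and $A\otimes B$, respectively, and put*
$$\widetilde J=(\theta\otimes\beta)^{-1/2}LZL^\dagger(\theta\otimes\beta)^{-1/2}.$$
*Fix $V$. For $n$ in an infinite set of integers, suppose that $S,S',T'\ge0$ satisfy (11) with $\nu=\nu^{(n)}$ and $M\ge e^{nR}$. Suppose also that $S$ commutes with $\theta^{\otimes n}\otimes\mathbf 1$ and $\mathbf 1\otimes\beta^{\otimes n}$, and that*
$$\rho_n:=V\operatorname{diag}(\nu^{(n)}/n)V^\dagger\longrightarrow\rho .$$
*Put $\eta=\rho^{1/2}LL^\dagger\rho^{1/2}$ and $\eta'=L^\dagger\rho L$. If $I(A:B)_\eta<R$, then*
$$\limsup_n-\frac1n\log\operatorname{Tr}[S\widetilde J^{\otimes n}]\le\operatorname{Tr}[\rho\log\theta]+\operatorname{Tr}[\eta_B\log\beta]-\operatorname{Tr}[\eta'\log Z]. \tag{17}$$

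*Proof.* Define states $\eta_n,\eta_n'$ from $\rho_n$ in the same way, and write $L_n=L^{\otimes n}$. Let $\delta>0$ be small.

We first show that the code fails on the auxiliary channel. Put $\widehat T=(\dim\mathcal P_\nu)\,T'$, so that $0\le\widehat T\le\Gamma_{\nu,V}\otimes\mathbf 1$. By (9),
$$\operatorname{Tr}[T'L_nL_n^\dagger]\le\mathrm{poly}(n)\operatorname{Tr}[\widehat T\eta_n^{\otimes n}].$$
Let $Q_1$ be the sum of the $\Pi_\lambda$ on $B^{\otimes n}$ with $H(\bar\lambda)\le H(\eta_B)+\delta$. Let $Q_2$ be the sum of the $\Pi_\kappa$ on $(A\otimes B)^{\otimes n}$ with $H(\bar\kappa)\ge H(\eta)-\delta$. By (7) and $\eta_n\to\eta$, the complements of both projections have exponentially small probability in $\eta_n^{\otimes n}$. Also by (7),

$$
\begin{aligned}
\big\|\widehat T^{1/2}Q_1Q_2(\eta_n^{\otimes n})^{1/2}\big\|_2^2
&\le e^{-n(H(\eta)-\delta)}\operatorname{Tr}[\widehat TQ_1]\\
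&\le\mathrm{poly}(n)\,e^{n[H(\rho_n)+H(\eta_B)-H(\eta)-R+2\delta]} .
\end{aligned}
$$

This decays exponentially when $2\delta<R-I(A:B)_\eta$. By the triangle inequality, so does $\operatorname{Tr}[\widehat T\eta_n^{\otimes n}]$. Therefore
$$\|S'^{1/2}L_n\|_2^2=1-\operatorname{Tr}[T'L_nL_n^\dagger]\longrightarrow1. \tag{18}$$

We now transfer this failure to $\widetilde J$. Consider the spectral projections

$$
P_\theta=\{\theta^{\otimes n}\le e^{n(\operatorname{Tr}[\rho\log\theta]+\delta)}\},\qquad
P_\beta=\{\beta^{\otimes n}\le e^{n(\operatorname{Tr}[\eta_B\log\beta]+\delta)}\},
$$
$$
P_Z=\{Z^{\otimes n}\ge e^{n(\operatorname{Tr}[\eta'\log Z]-\delta)}\},
$$

and put $\widehat L_n=(P_\theta\otimes P_\beta)L_nP_Z$. Call the right side of (17) $c_*$. The commutation hypothesis and $S\ge S'$ give

$$
\operatorname{Tr}[S\widetilde J^{\otimes n}]\ge e^{-n(c_*+3\delta)}\|S^{1/2}\widehat L_n\|_2^2\ge e^{-n(c_*+3\delta)}\|S'^{1/2}\widehat L_n\|_2^2. \tag{19}
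$$

To compare $\widehat L_n$ with $L_n$, write
$$L_n-\widehat L_n=(\mathbf 1-P_\beta)L_n+P_\beta L_n(\mathbf 1-P_Z)+(\mathbf 1-P_\theta)P_\beta L_nP_Z .$$
Multiply on the left by $(\rho_n^{\otimes n})^{1/2}$. The squared norms of the three terms are then at most
$$\operatorname{Tr}[(\eta_n)_B^{\otimes n}(\mathbf 1-P_\beta)],\qquad\operatorname{Tr}[(\eta_n')^{\otimes n}(\mathbf 1-P_Z)],\qquad\operatorname{Tr}[\rho_n^{\otimes n}(\mathbf 1-P_\theta)].$$
The third bound follows from $\operatorname{Tr}_B[P_\beta L_nP_ZL_n^\dagger P_\beta]\le\mathbf 1$. It does not require $\theta$ and $\rho_n$ to commute.

Each of these is a tail probability for a sum of bounded independent random variables. All three decay exponentially, by Hoeffding's inequality and $\rho_n\to\rho$. Since $S'\le\mathrm{poly}(n)\,\rho_n^{\otimes n}\otimes\mathbf 1$ by (9), we obtain $\|S'^{1/2}(L_n-\widehat L_n)\|_2\to0$. Combine this with (18) and (19), and let $\delta\to0$. ∎

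*Proof of Theorem 1.3(2).* Take $S,T$ from Proposition 3.2(a), and $s,\sigma,g,\omega$ from Proposition 4.3. In Lemma 6.1 choose
$$V=\mathbf 1,\qquad S'=S,\qquad T'=T,\qquad L=\rho^{-1/2}\omega^{1/2},\qquad\theta=\mathbf 1,\qquad\beta=\sigma^s .$$
Let $Z$ equal $\omega^s$ on the support of $\omega$ and the identity on its kernel. The operator $S$ commutes with $\beta^{\otimes n}$, which is in the span of the $U^{\otimes n}$.

Here $\eta=\eta'=\omega$ and $I(A:B)_\omega\le I_*<R$. The right side of (17) is
$$s\operatorname{Tr}[\omega_B\log\sigma]+sH(\omega)=sH(x)-sI_* .$$
By (14), $J=h\widetilde Jh^\dagger$ with $h=g^{-1}\rho^{1/2}$ lower triangular. Since $S=\Gamma_\nu S\Gamma_\nu$, equation (8) gives
$$\operatorname{Tr}[SJ^{\otimes n}]=\prod_k\big(x_k|g_{kk}|^{-2}\big)^{\nu_k}\;\operatorname{Tr}[S\widetilde J^{\otimes n}].$$
Hence
$$\limsup_n-\frac1n\log\operatorname{Tr}[SJ^{\otimes n}]\le F_*-sI_*\le E(R,x,\mathcal N)+\varepsilon .$$
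Apply Proposition 3.2(a) and Lemma 3.3, and let $\varepsilon\to0$. ∎

For arbitrary inputs we also need the following known fact [Fil69].

**Lemma 6.2** (Constant diagonals). *For Hermitian matrices $C_1,C_2$ on $\mathbb C^a$, there is a unitary $V$ such that both $V^\dagger C_1V$ and $V^\dagger C_2V$ have constant diagonal.*

*Proof.* The numerical range of $C=C_1+iC_2$ is convex, by the Toeplitz–Hausdorff theorem. It therefore contains $\operatorname{Tr}C/a$. Choose a unit vector attaining this value. The compression of $C$ to its orthogonal complement has the same normalized trace, and we continue by induction. ∎

*Proof of Theorem 1.2.* Apply Proposition 4.3 with $x$ uniform. Take the polar decomposition $a^{(1+s)/2}g=W\theta^{1/2}$, with $W$ unitary, and put $Y=a\,W^\dagger\omega W$. By (14),
$$\operatorname{Tr}_BY=\mathbf 1,\qquad J=(\theta\otimes\sigma^s)^{-1/2}\,Y^{1+s}\,(\theta\otimes\sigma^s)^{-1/2}.$$
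Define the Hermitian matrix
$$C=\operatorname{Tr}_B\big[Y\log Y-Y(\mathbf 1\otimes\log\sigma)\big].$$
The definitions of $F_*$ and $I_*$ give $\frac1a\operatorname{Tr}\log\theta=F_*$ and $\frac1a\operatorname{Tr}C=I_*$. Choose $V$ by Lemma 6.2 for the pair $\log\theta$, $C$. Then for **every** probability vector $y$, the state $\rho=V\operatorname{diag}(y)V^\dagger$ satisfies

$$
\operatorname{Tr}[\rho\log\theta]=F_*,\qquad\operatorname{Tr}[\rho C]=I_* . \tag{20}
$$

Now consider any sequence of codes of rate $R$. Take $\nu^{(n)}$ and $S$ from Proposition 3.2(b), and $S',T'$ for this $V$. Pass to a subsequence along which $\nu^{(n)}/n$ converges to some $y$. Its entries may be unequal and may vanish.

In Lemma 6.1 choose this $\theta$, together with $L=Y^{1/2}$ and $\beta=\sigma^s$. Let $Z$ equal $Y^s$ on the support of $Y$ and the identity on its kernel. Then $\widetilde J=J$. The commutation hypothesis holds because $S$ commutes with all local tensor-power unitaries.

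We check the condition on the mutual information. The map $\xi\mapsto Y^{1/2}(\xi\otimes\mathbf 1)Y^{1/2}$ is completely positive and trace preserving. It sends $\rho$ to $\eta'$ and $\mathbf 1$ to $Y$. Monotonicity of relative entropy gives $D(\eta'\|Y)\le D(\rho\|\mathbf 1)$, which says that
$$H(\rho)-H(\eta')\le\operatorname{Tr}[\rho\,Y\log Y].$$
The states $\eta$ and $\eta'$ have the same spectrum. Therefore, by (20),
$$I(A:B)_\eta\le H(\rho)-H(\eta')-\operatorname{Tr}[\eta_B\log\sigma]\le\operatorname{Tr}[\rho C]=I_*<R .$$

Lemma 6.1 applies. Again by (20), the right side of (17) is
$$\operatorname{Tr}[\rho\log\theta]-s\operatorname{Tr}[\rho C]=F_*-sI_*\le E(R,\mathcal N)+\varepsilon .$$
Proposition 3.2(b) now gives
$$\liminf_{n\to\infty}-\frac1n\log\max_{U,V}P_n(\mathcal N_{U,V})\le E(R,\mathcal N)+\varepsilon .$$
Apply Lemma 3.3 and let $\varepsilon\to0$. Theorem 1.1 shows that the bound is attained. ∎

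## Appendix A. Properties of the exponent

**Proposition A.1.** *Let $x_a>0$, $\rho=\operatorname{diag}(x)$ and $I=I(\rho,\mathcal N)$.*

1. *$s\widetilde I_\alpha(\rho,\mathcal N)\le E_0(s,x,\mathcal N)\le s\sup_{\xi>0}\widetilde I_\alpha(\xi,\mathcal N)$. In particular, $E_0(0,x,\mathcal N)=0$.*
2. *$E(R,x,\mathcal N)>0$ if and only if $R<I$.*
3. *If $J>0$ and $I>0$, then $R_{\rm cr}(x,\mathcal N)<I$.*
4. *If $J=\sum_k|k\rangle\langle k|\otimes W_k$, then $E_0(s,x,\mathcal N)=s\inf_\sigma\sum_kx_k\widetilde D_\alpha(W_k\|\sigma)$.*

*Proof.* (1) Let $\xi^{1+s}=g^\dagger g$ with $g$ lower triangular. By (5), and Weyl's inequality between the eigenvalues and singular values of $g$,
$$(1+s)H(x)+\ell_x(\xi^{1+s})\le(1+s)\log\sum_k|g_{kk}|^{2\alpha}\le(1+s)\log\operatorname{Tr}\xi=0 .$$
Equality holds at $\xi=\rho$. Now use (13).

(2) As $\alpha\uparrow1$, the divergence $\widetilde D_\alpha$ increases to $D$ [MDS+13]. It is lower semicontinuous in $\sigma$, so its minimum over the compact state space also converges. Thus $\widetilde I_\alpha(\rho,\mathcal N)\to I$, and part (1) gives positivity for $R<I$.

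For $R>I$, apply Lemma 6.1 to the codes of Section 5, with the operators of Lemma 3.1. Take $L=J^{1/2}$, and let $\theta,\beta,Z$ be identities. This gives $E(R,x,\mathcal N)\le e(\mathcal N)\le0$. Continuity covers $R=I$.

(3) Put $N=\mathbf 1/b-J$ and $J_t=J+tN$ for $0<t<1$. This is the Choi operator of a mixture of $\mathcal N$ with a constant channel. By convexity, its mutual information at $\rho$ is at most $(1-t)I$.

Apply Lemma 6.1 to the same codes at rate $R=(1-t/2)I$. Take $L=J_t^{1/2}$ and $Z=L^{-1}JL^{-1}$, and let $\theta,\beta$ be identities. Since $-\log Z\le Z^{-1}-\mathbf 1$ and $\operatorname{Tr}_BN=0$,
$$E(R,x,\mathcal N)\le\operatorname{Tr}[\rho(J_tJ^{-1}J_t-J_t)]=t^2\operatorname{Tr}[\rho NJ^{-1}N].$$
If $R_{\rm cr}\ge I$, then $E_0(1,x,\mathcal N)\ge I$, and the left side is at least $tI/2$. This is impossible for small $t$.

(4) Fix $\sigma$, and put $q_k=\operatorname{Tr}[(\sigma^{s/2}W_k\sigma^{s/2})^\alpha]$. The diagonal matrix $g$ with $|g_{kk}|^{2\alpha}q_k=x_k$ satisfies $\operatorname{Tr}_BX^\alpha=\rho$. It is therefore stationary, by the calculation in Proposition 4.3, and maximizes $F$ by Lemma 4.1(b). The value is $-(1+s)\sum_kx_k\log q_k$. Apply Lemma 4.2 at fixed $s$. ∎

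We finish with a family for which Theorem 1.2 applies at all rates. Let $W_0,\dots,W_3$ be the Pauli matrices, including the identity. Let $p$ be a strictly positive probability vector with a unique largest entry. The complement of the corresponding Pauli channel is
$$\mathcal N_p(\xi)=\sum_{j,k}\sqrt{p_jp_k}\,\operatorname{Tr}[W_j\xi W_k]\;|j\rangle\langle k| .$$
Write $H_t$ for the Rényi entropy of order $t$.

**Proposition A.2.** *The channel $\mathcal N_p$ has entanglement-assisted capacity $H(p)$ and critical rate zero. Its optimal basis-independent exponent at every $R>0$ is*
$$E(R,\mathcal N_p)=\max_{0\le s\le1}s\,\big(H_{1/(1-s)}(p)-R\big).$$
*For $0<R<H(p)$, this is positive and strictly smaller than an exponent achievable when the bases are known.*

*Proof.* Here $J=KK^\dagger$ for the isometry $K=\sum_j\sqrt{p_j}\,W_j^T\otimes|j\rangle$, and $\operatorname{Tr}_AJ=2\operatorname{diag}(p)$. Thus $I(\pi,\mathcal N_p)=H(p)$. This is the capacity, because mutual information is concave in the input and is here invariant under Pauli conjugation.

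Let $Z=K^\dagger(\tau\otimes\sigma^s)K$, a $2\times2$ matrix. For $\tau=\mathbf 1$, the inequality $\operatorname{Tr}Z^\alpha\le2(\operatorname{Tr}Z/2)^\alpha$ and Hölder's inequality give
$$F\ge-\log\operatorname{Tr}[\operatorname{diag}(p)\sigma^s]\ge-\log\|p\|_{1/(1-s)} .$$
For diagonal $\sigma$ and any $\tau$, Minkowski's determinant inequality gives $\sqrt{\det Z}\ge\sqrt{\det\tau}\,\sum_jp_j\sigma_j^s$. Since $\operatorname{Tr}Z^\alpha\ge2(\det Z)^{\alpha/2}$, we get $F\le-\log\sum_jp_j\sigma_j^s$. Optimizing over diagonal $\sigma$ shows that
$$E_0(s,\mathcal N_p)=-\log\|p\|_{1/(1-s)}=sH_{1/(1-s)}(p).$$
The quotient in (2) equals $\log\sum_j(p_j/p_{\max})^{1/(1-s)}$, which decreases to zero as $s\to1$. Hence $R_{\rm cr}=0$.

For a known channel, [CL25, Theorem 7.2] with maximally entangled inputs achieves the exponent $s(I_\alpha-R)$ for every $s\in(0,1]$. Here $I_\alpha$ is the Petz Rényi mutual information of $J/2$, given by
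$$sI_\alpha=-\log\operatorname{Tr}\Big[\big(\operatorname{Tr}_A[(J/2)^\alpha\pi^{1-\alpha}]\big)^{1+s}\Big].$$
Since $J$ is a projection, $I_\alpha=H_{1+s}(p)$. Finally, $H_{1+s}(p)>H_{1/(1-s)}(p)$ for $0<s\le1$, because $p$ is not uniform. ∎

## Appendix B. From pointwise to uniform exponents

We use the trigonometric Remez inequality [Erd92]. If $f$ is a real trigonometric polynomial of degree at most $k$, and $|f|\le1$ outside a subset of the circle of measure at most $\delta\le\pi/2$, then $\max|f|\le e^{Ck\delta}$ for an absolute constant $C$.

**Lemma B.1.** *Let $f_n\ge0$ be trigonometric polynomials in $m$ variables, of degree at most $kn$ in each. If $\limsup_nf_n^{1/n}\le r$ at every point, then $\limsup_n(\max f_n)^{1/n}\le r$.*

*Proof.* Suppose $m=1$, and fix $r'>r$. The closed sets $\{f_n\le r'^{\,n}\text{ for all }n\ge N\}$ increase to the whole circle. Given a small $\delta>0$, one of them has a complement of measure at most $\delta$. The Remez inequality gives $\limsup_n(\max f_n)^{1/n}\le r'e^{Ck\delta}$. Let $\delta\to0$ and $r'\downarrow r$.

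For $m>1$, let $\bar f_n$ be the mean of $f_n$ over the first variable. By the one-variable case, $\bar f_n$ satisfies the hypothesis in $m-1$ variables. The Fourier coefficients of a nonnegative function are bounded by its mean, so $f_n\le(2kn+1)\bar f_n$. The claim follows by induction. ∎

*Proof of Lemma 3.3.* Every unitary is a product of a fixed sequence of plane rotations and diagonal phase matrices. The pairs $(U,V)$ are therefore the image of a torus under a map with trigonometric polynomial entries. By Lemma 3.1, $P_n(\mathcal N_{U,V})$ pulls back to a nonnegative trigonometric polynomial of degree $O(n)$. Lemma B.1, with $r=\exp[-\inf_{U,V}e(\mathcal N_{U,V})]$, shows that the right side in Lemma 3.3 is at least the left side. The reverse inequality is immediate. The argument is unchanged when $V=\mathbf 1$. ∎
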